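# ON STRONG CONSISTENCY OF DENSITY ESTIMATES WHEN THE KERNEL MAY DEPEND ON THE SAMPLE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose throughout that $X_1,X_2,\ldots$ are independent random vectors in $R^m$ with a common uniformly continuous density $f$, and that the positive numbers $h_n$ tend to zero. For a kernel $K$ put

$$f_n(x;K)=\frac1{nh_n^m}\sum_{j=1}^nK\Big(\frac{x-X_j}{h_n}\Big),\qquad \bar f_n(x;K)=\int K(u)f(x-h_nu)\,du,\tag{1}$$

and let $\theta_n(K)$ be any maximizer of $f_n(\cdot\,;K)$. Write $k(t)=\int e^{it'u}K(u)\,du$. For $0<\alpha\le1$ let $\mathcal K_\alpha$ be the class of kernels for which

$$K\text{ is a continuous density and }|u|^mK(u)\to0\text{ as }|u|\to\infty,\tag{2}$$

$$\int|k(t)|\,dt<\infty,\tag{3}$$

$$\int|k(ct)-k(t)|\,dt=O(|c-1|^\alpha)\quad\text{as }c\to1.\tag{4}$$

Van Ryzin [12, Theorems 2 and 3] proved that each $K\in\mathcal K_1$ satisfies

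$$\sup_x|f_n(x;K)-f(x)|\to0\tag{5}$$

with probability one, if $nh_n^{2m}\to\infty$ and $\{h_n\}$ meets certain regularity and summability conditions. He deduced that $\theta_n(K)$ converges to the mode when the mode is unique. Under other hypotheses on the kernel, later authors needed only

$$nh_n^m/\log n\to\infty.\tag{6}$$

Bertrand-Retali [3] assumed a form of Riemann integrability and showed that (6) cannot be weakened. Einmahl and Mason [6] obtained uniformity in the bandwidth. Mason and Swanepoel [8] obtained uniformity over classes of Vapnik–Chervonenkis type, so that a kernel may be picked from such a class after the data have been seen.

We ask how small the bandwidth can be if the same freedom is wanted in Van Ryzin's class, that is, if we require

**(S)** *with probability one, (5) holds for every $K\in\mathcal K_\alpha$.*

For his class $\mathcal K_1$ in dimension $m\ge3$, we prove that **(S) holds if and only if $\liminf nh_n^{2m-2}>0$.** Thus his theorem can be made simultaneous in the kernel with the exponent $2m$ lowered to $2m-2$, and in this form no further improvement is possible. For the customary bandwidth $n^{-1/(m+4)}$, the class $\mathcal K_1$ has property (S) exactly when $m\le6$.

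For general $\alpha$ the relevant exponent is

$$\gamma=\max\Big\{2m-2,\ \frac{2m^2}{m+2\alpha}\Big\},\tag{7}$$

which approaches Van Ryzin's $2m$ as $\alpha\to0$. Theorem 1 is the lower bound. When $\liminf nh_n^\gamma=0$, it constructs from the sample sequence one smooth kernel in $\mathcal K_\alpha$ whose estimates are unbounded at a dense set of points of the support of $f$. If (6) also holds, the sample modes of this kernel cluster at every point of the support. Theorem 2 shows that (6) suffices for each fixed kernel in $\mathcal K_\alpha$, so under (6) any such example must depend on the sample. Theorem 3 shows that the lower bound is exact, with no logarithmic factor, provided that

$$m=1,\ \alpha<\tfrac12;\qquad\text{or}\quad m\ge2,\ \alpha\ne\frac m{2m-2}.\tag{8}$$

For $m=1$ and $\alpha>\frac12$, condition (6) suffices for (S). One value of $\alpha$ remains in each dimension, including $\alpha=1$ for $m=2$. For it we find the critical power of $n$ but not the exact boundary.

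The proof of exactness writes a kernel as a mixture of ridge functions, an idea due to Barron [2], and uses the entropy bound for convex hulls of Ball and Pajor [1] and Carl [5]. Related estimates for neural networks are in Makovoz [7] and Siegel and Xu [9]. Their exponent $\frac12+\frac1{2d}$ for half-spaces appears here with $d=m-1$.

**2. A lower bound for the bandwidth.** Let $B=\sup f<\infty$. If $F(u)=\int e^{it'u}\tilde F(t)\,dt$ with $\tilde F$ integrable, set

$$\|F\|_0=\int|\tilde F(t)|\,dt,\qquad \|F\|_\alpha=\|F\|_0+\sup_{1<c\le2}\frac{\|F(c\,\cdot)-F\|_0}{(c-1)^\alpha}.\tag{9}$$

Both norms are invariant under dilation of $F$, and $|F|\le\|F\|_0$. For a continuous density satisfying (3),

$$(2\pi)^m\|K(c\,\cdot)-K\|_0=\int|c^mk(ct)-k(t)|\,dt.$$

This quantity is unchanged when $c$ is replaced by $1/c$, and it differs from the integral in (4) by $O(|c-1|)$. Hence (3) and (4) together say that $\|K\|_\alpha<\infty$.

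Call the intersection of a closed ball with a slab $\{y:|e'(y-x)|\le b\}$ a *plate*. Plates include balls and form a Vapnik–Chervonenkis class. By the relative deviation inequality for such classes [4, Theorem 5.1], there is a constant $C_m$ such that, for $n\ge2$, the event $\Omega_n$ that

$$\#\{j\le n:X_j\in U\}\le2n\int_Uf+C_m\log n\quad\text{for every plate }U\tag{10}$$

has probability at least $1-n^{-2}$. With probability one, $\Omega_n$ occurs for all large $n$.

The example rests on removing nearly all the mass of a function without changing its values at $n$ given points.

LEMMA 1. *Let $\Psi\ge0$ be a $C^\infty$ function with compact support in $R^m\setminus\{0\}$, and let $\eta>0$. There is a constant $C$ such that, for every $n$ and every collection of at most $n$ points $y_j$, some $C^\infty$ function $G$ satisfies*

$$0\le G\le\Psi,\quad G(y_j)=\Psi(y_j),\quad\int G\le\eta,\quad|\nabla G|\le Cn,\quad\|G\|_\alpha\le Cn^{m/\gamma}.\tag{11}$$

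PROOF. Let $\lambda\ge1$. Suppose that a smooth function $F$ vanishes off the support of $\Psi$, and that its derivatives of order $q$ are $O(\lambda^q)$ for $0\le q\le m$. The Schwarz inequality and Plancherel's theorem give the classical estimate

$$\|F\|_0^2\le\int(1+|t|/\lambda)^{-2m}dt\int(1+|t|/\lambda)^{2m}|\tilde F(t)|^2dt=O(\lambda^m).\tag{12}$$

Put $DF(y)=y'\nabla F(y)$. Since $F(cy)-F(y)=\int_1^cDF(by)\,db/b$, we also have

$$\|F(c\,\cdot)-F\|_0\le\min\{2\|F\|_0,\ (c-1)\|DF\|_0\},\qquad c>1.\tag{13}$$

Fix a $C^\infty$ density $\varphi$ supported in the unit ball. For a finite set $Y$, let $w_Y$ be the convolution of $\lambda^m\varphi(\lambda\,\cdot)$ with the indicator of the $\lambda^{-1}$-neighborhood of $Y$. Then $0\le w_Y\le1$, $w_Y=1$ on $Y$, and $w_Y=0$ at distances greater than $2/\lambda$ from $Y$. Its derivatives of order $q$ are $O(\lambda^q)$, uniformly in $Y$. We use $w_Y$ in two ways.

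(i) *Balls.* Take $Y=\{y_j\}$ and $G=\Psi w_Y$. Then $\int G=O(n\lambda^{-m})$, which is at most $\eta$ if $\lambda$ is a large multiple of $n^{1/m}$. Apply (12) to $G$ and to $DG/\lambda$. By (13) and the inequality $\min(1,a)\le a^\alpha$,

$$\|G\|_\alpha=O(\lambda^{m/2+\alpha})=O(n^{(m+2\alpha)/(2m)}).$$

(ii) *Cones,* for $m\ge2$. Take $Y=\{y_j/|y_j|:y_j\ne0\}$ and $G(y)=\Psi(y)w_Y(y/|y|)$. Now $\int G=O(n\lambda^{1-m})$, so we take $\lambda$ to be a large multiple of $n^{1/(m-1)}$. The second factor of $G$ is constant along rays, whence $DG(y)=D\Psi(y)\,w_Y(y/|y|)$. Thus (12) applies to both $G$ and $DG$, and

$$\|G\|_\alpha=O(\lambda^{m/2})=O(n^{m/(2m-2)}).$$

In both cases $|\nabla G|=O(\lambda)=O(n)$. The construction with the smaller exponent gives (11). ∎

THEOREM 1. *Let $m\ge1$, $0<\alpha\le1$ and $\liminf nh_n^\gamma=0$. With probability one there is a $C^\infty$ kernel $K\in\mathcal K_\alpha$, depending on the sample sequence but not on $n$, with the following properties.*

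(a) *$\limsup_nf_n(x;K)=\infty$ for all $x$ in a dense subset of the support of $f$.*

(b) *If (6) holds, every point of the support of $f$ is a limit point of $\{\theta_n(K)\}$.*

PROOF. Let $z_1,z_2,\ldots$ visit each point of a countable dense subset of $\{f>0\}$ infinitely often. Let $H_0$ be a $C^\infty$ density with compact support. We choose nonrandom functions $\Psi_l$ and integers $n_1<n_2<\cdots$ recursively, writing

$$a_l=h_{n_l},\qquad H_l(u)=a_l^m\Psi_l(a_lu).$$

At stage $l$, choose a number $b_l$ and a ball $U_l$ such that $H_0+\cdots+H_{l-1}\le b_l1_{U_l}$. Put

$$\Lambda_l=2Bb_l\operatorname{vol}(U_l)+B+3+l.$$

Take $\delta_l\le1/l$ so small that the ball $S_l$ of radius $\delta_l$ about $z_l$ has probability at most $\frac12$, and $f\ge f(z_l)/2$ on $S_l$. Since $|y|^{-m}$ is not integrable at the origin, there is a $C^\infty$ function $\Psi_l\ge0$, with compact support in $0<|y|<\delta_l$, such that

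$$|y|^m\Psi_l(y)\le2^{-l},\qquad E\Psi_l(z_l-X_1)>\Lambda_l.\tag{14}$$

Let $G_{ln}$ be the function constructed in Lemma 1 from $\Psi_l$, $\eta=2^{-l}$, and the points $z_l-X_j$ for which $j\le n$ and $X_j\in S_l$. We claim that, with probability tending to one as $n\to\infty$,

$$n^{-1}\sum_{j\le n}G_{ln}(z_l-X_j)>\Lambda_l,\tag{15}$$

$$\sup_{|x-z_l|\ge2\delta_l}n^{-1}\sum_{j\le n}G_{ln}(x-X_j)\le B+1.\tag{16}$$

The summands in (15) equal $\Psi_l(z_l-X_j)$, so the law of large numbers applies.

For (16), fix $\rho$ so large that $P(|X_1|>\rho-1)\sup\Psi_l<1$. The law of large numbers then disposes of all $|x|>\rho$. Next condition on which observations lie in $S_l$, and on their values. These observations determine $G_{ln}$ and contribute nothing to (16). The others are conditionally independent with density at most $2B$. Each summand therefore lies in $[0,\sup\Psi_l]$ and has conditional mean at most $2B\int G_{ln}\le B$. By Hoeffding's inequality, the average at a given $x$ exceeds $B+\frac12$ with probability exponentially small in $n$. A union bound over an $n^{-2}$-net of $\{|x|\le\rho,\ |x-z_l|\ge2\delta_l\}$, together with $|\nabla G_{ln}|=O(n)$, proves the claim.

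By Lemma 1, $h_n^m\|G_{ln}\|_\alpha$ is at most a nonrandom multiple of $(nh_n^\gamma)^{m/\gamma}$, which tends to zero along a subsequence. We can therefore choose $n_l$ so that (15) and (16) hold at $n=n_l$ with probability at least $1-2^{-l}$, and so that

$$a_l^m\|G_{ln_l}\|_\alpha\le2^{-l},\qquad H_l(u)=0\ \text{ for }|u|\le l,\qquad\sup H_l\le2^{-l}a_q^m\ \text{ for }1\le q<l.\tag{17}$$

If (6) holds we also require $C_mb_l\log n_l\le n_la_l^m$.

Now define

$$K_l(u)=a_l^mG_{ln_l}(a_lu),\qquad K=\Big(1-\sum_{l\ge1}\int K_l\Big)H_0+\sum_{l\ge1}K_l.$$

We have $0\le K_l\le H_l$ and $\int K_l\le2^{-l}$. The sum is locally finite by (17), so $K$ is a $C^\infty$ density. Each $K_l$ has compact support and satisfies $|u|^mK_l(u)\le2^{-l}$ by (14), which gives (2). By dilation invariance $\|K_l\|_\alpha\le2^{-l}$. Hence $K\in\mathcal K_\alpha$.

With probability one, (10), (15) and (16) hold at $n=n_l$ for all large $l$. Since

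$$f_{n_l}(x;K_l)=n_l^{-1}\sum_{j\le n_l}G_{ln_l}(x-X_j),$$

we obtain $f_{n_l}(z_l;K)>\Lambda_l>l$. This proves (a).

Assume (6), and let $|x-z_l|\ge2\delta_l$. By (10), the terms of $K$ preceding $K_l$ contribute at most $2Bb_l\operatorname{vol}(U_l)+1$ to $f_{n_l}(x;K)$. The term $K_l$ contributes at most $B+1$ by (16), and the later terms at most $1$ by (17). The total is less than $\Lambda_l$. Therefore $|\theta_{n_l}(K)-z_l|<2/l$, which proves (b). ∎

REMARKS. (1) Part (a) does not use (10), (16) or the gradient bound in (11). It holds for any sequence of points whose empirical distributions converge weakly to the law with density $f$. No more even placement of the observations can avoid it.

(2) For the cones, $\|D^qG\|_0=O(\lambda^{m/2})$ for every $q$. If $m\ge2$ and $\liminf nh_n^{2m-2}=0$, we can therefore arrange that $\|D^qK\|_0<\infty$ for all $q$. Thus higher order versions of (4) would not lower the exponent $2m-2$.

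(3) If (4) is dropped, (a) holds for *every* sequence $h_n\to0$. To see this, take a smooth periodic function $\phi$ with values in $[0,1]$, equal to $1$ near $0$, and with small mean. Fix a unit vector $e$. Dirichlet's approximation theorem gives arbitrarily large $q$ with $\phi(qe'y_j)=1$ for all $j$. For large such $q$, the function $G(y)=\Psi(y)\phi(qe'y)$ has the first three properties in (11). Expanding $\phi$ in its Fourier series shows that $\|G\|_0$ is bounded independently of $n$, so the proof of (a) applies.

**3. A decomposition, and the case of a fixed kernel.** From now on $C$ denotes a constant, not always the same, depending only on $m$, $\alpha$ and $B$. The index $s$ runs through $1,2,4,\ldots$. Fix a $C^\infty$ density $\omega$ on the line, supported in $[0,1]$, and put

$$\psi_s(a)=\int e^{i(1+b/s)a}\omega(b)\,db.$$

The Fourier transform of $\omega$ and its derivative decrease rapidly, so

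$$|\psi_s(a)|+|\psi_s'(a)|\le C(1+|a|/s)^{-2}.\tag{18}$$

Suppose that $r>0$, $N=nr^m\ge\log n$ and $\tau=N^{-1}\log n$. Let $Q_x$ put mass $1/N$ at each of the points $(x-X_j)/r$, $j\le n$, that lies in the closed unit ball. Let $\bar Q_x=EQ_x$, a measure with density at most $B$. On $\Omega_n$, all the measures $Q=Q_x$ and $Q=\bar Q_x$ satisfy

$$Q\{v:|e'v|\le b\}\le C_0(b+\tau)\quad\text{for all }|e|=1,\ b>0,\tag{19}$$

where $C_0$ depends only on $m$ and $B$.

DEFINITION. For $0<\tau\le1$, a measure on the closed unit ball is *$\tau$-regular* if it satisfies (19).

Such a measure has mass at most $2C_0$. Taking $b=sy^{-1/2}/|t|$ in (19) and integrating over $0<y<1$ gives

$$\int(1+|t'v|/s)^{-2}\,Q(dv)\le C(s/|t|+\tau).\tag{20}$$

LEMMA 2. *Every real function $F$ with $\|F\|_\alpha\le A$ has a representation*

$$F(v)=\sum_s\int\psi_s(t'v)\,\mu_s(dt),\tag{21}$$

*where $\mu_s$ is a complex measure of total variation at most $3As^{-\alpha}$. Given $0<\tau\le1$, let $F^\flat$ be the real part of this sum with the integrals restricted to $|t|\le s/\tau$. Then, for every $\tau$-regular $Q$,*

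$$|F^\flat|\le CA,\qquad|F^\flat(v)-F^\flat(w)|\le CA\Big(\frac{|v-w|}\tau\Big)^{\alpha/2},\qquad\int|F-F^\flat|\,dQ\le CA\tau.\tag{22}$$

PROOF. Put $T_sF(v)=\int F((1+b/s)v)\,\omega(b)\,db$. The operators $T_s$ commute and do not increase $\|\cdot\|_0$. Moreover $\|T_sF-F\|_0\le As^{-\alpha}$. Let $F_1=T_2F$, and let $F_s=(T_{2s}-T_{s/2})F$ for $s\ge2$. Then $\|F_s\|_0\le3As^{-\alpha}$, and by telescoping

$$\sum_{s\le2^q}T_sF_s=T_{2^q}T_{2^{q+1}}F\to F.$$

This is (21), with $\mu_s(dt)=\tilde F_s(t)\,dt$.

The first bound in (22) is immediate. For $|t|\le s/\tau$, (18) gives

$$|\psi_s(t'v)-\psi_s(t'w)|\le C\min\{1,\ s|v-w|/\tau\}\le C(s|v-w|/\tau)^{\alpha/2},$$

and the second bound follows by summation. For $|t|>s/\tau$, (18) and (20) give $\int|\psi_s(t'v)|\,dQ\le C\tau$, which yields the third. ∎

We shall use the cutoff $\chi(v)=\min\{1,(2-2|v|)^+\}$ and write $h=h_n$, $L=nh^m$. Since $f$ is bounded and uniformly continuous, $\bar f_n(\cdot\,;K)\to f$ uniformly for every density $K$. To prove (5) it is therefore enough to estimate $f_n-\bar f_n$.

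THEOREM 2. *Let $0<\alpha\le1$ and fix $K\in\mathcal K_\alpha$. Under (6), the convergence (5) holds with probability one.*

PROOF. Take $r=1$, $\tau=n^{-1}\log n$ and $F(y)=K(y/h)$, so that $\|F\|_\alpha=\|K\|_\alpha$. By (2), $h^{-m}(1-\chi)F\to0$ uniformly. It remains to treat $h^{-m}\int\chi F\,d(Q_x-\bar Q_x)$, and we may work on $\Omega_n$.

If the unit ball about $x$ has probability at most $1/n$, this expression is $O(L^{-1}\log n)$ by (10). The other points $x$ lie in at most $n$ balls of radius $2$, as one sees by taking a maximal disjoint family of their unit balls. For these points, replace $F$ by $F^\flat$, and then replace $x$ by the nearest point of a grid of mesh $\tau^{1+2/\alpha}$. By (22) the error is $O(h^{-m}\tau)=O(L^{-1}\log n)$. The grid points needed are nonrandom, and their number is at most a power of $n$.

At a grid point, the variables $(\chi F^\flat)(x-X_j)$ are uniformly bounded. Their second moments are $O(\int|F^\flat|\,d\bar Q_x)=O(h^m+\tau)=O(h^m)$. For $0<\epsilon<1$, Bernstein's inequality shows that their centered sum exceeds $\epsilon L$ in absolute value with probability at most $2\exp(-c_1\epsilon^2L)$, where $c_1>0$ does not depend on $n$ or $x$. By (6), a union bound and the Borel–Cantelli lemma finish the proof. ∎

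**4. Exactness of the lower bound.** Assume (8), so that $\gamma>m$, and put $p=\gamma/m$. Let $\mathcal N(\epsilon,\mathcal D)$ be the least number of balls of radius $\epsilon$ needed to cover $\mathcal D$.

We use the following form of the convex hull theorem ([1], [5]; see [11, Theorem 2.6.9]). Let $V>0$. Suppose that a set $\mathcal D$ in Hilbert space lies in the ball of radius $a$ about zero, and that $\mathcal N(\epsilon,\mathcal D)\le(a/\epsilon)^V$ for $0<\epsilon\le a$. Then, with $C_V$ depending only on $V$,

$$\log\mathcal N(\epsilon,\overline{\operatorname{conv}}\,\mathcal D)\le C_V(a/\epsilon)^{2V/(V+2)}\quad\text{for all }\epsilon>0.$$

LEMMA 3. *Assume (8), and let $Q$ be $\tau$-regular. Then in $L^2(Q)$, for all $\epsilon>0$,*

$$\log\mathcal N\big(\epsilon,\{F^\flat:F\text{ real},\ \|F\|_\alpha\le A\}\big)\le C(A/\epsilon)^p.$$

PROOF. We may take $A=1$. Let $\mathcal D_s$ consist of the real and imaginary parts of the functions $v\mapsto\pm\psi_s(t'v)$ with $|t|\le s/\tau$. Call $V$ *admissible* if $V>m$ and $V\ge2m-2$. We first show that, for admissible $V$,

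$$\mathcal N(\epsilon,\mathcal D_s)\le Cs^m\epsilon^{-V},\qquad0<\epsilon\le1.\tag{23}$$

Here $C$ may depend on $V$, which will be chosen in terms of $m$ and $\alpha$.

The map $t\mapsto\psi_s(t'\cdot)$ is Lipschitz into $L^2(Q)$ with constant $C$. Thus $C(s/\epsilon)^m$ balls suffice for $|t|\le s$.

Consider next a shell $\kappa s\le|t|\le2\kappa s$, where $\kappa=1,2,4,\ldots$ and $\kappa\le1/\tau$. By (18) and (20), the function $\psi_s(t'\cdot)$ and its derivative with respect to $t$ in any unit direction have norms at most $C\kappa^{-1/2}$. In particular, one ball about zero covers all the shells except those with $\kappa\le C\epsilon^{-2}$. The derivative in the direction $t/|t|$ is smaller. Indeed,

$$|t|^{-1}|t'v|\,|\psi_s'(t'v)|\le C\kappa^{-1}(1+|t'v|/s)^{-1},$$

so by (20) its norm is at most $C\kappa^{-3/2}$.

In each remaining shell, choose radii spaced by a small multiple of $\epsilon\kappa^{3/2}$. On each corresponding sphere, choose a net whose mesh is a small multiple of $\epsilon\kappa^{1/2}$. The resulting functions form an $\epsilon$-net for the shell. Since $\epsilon\kappa^{1/2}\le C$, their number is at most

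$$C\,\frac s{\epsilon\kappa^{1/2}}\Big(\frac{s\kappa^{1/2}}\epsilon\Big)^{m-1}=C\Big(\frac s\epsilon\Big)^m\kappa^{(m-2)/2}\le C\Big(\frac s\epsilon\Big)^m\kappa^{(V-m)/2}.$$

Summing over $\kappa\le C\epsilon^{-2}$ proves (23).

The term of $F^\flat$ with index $s$ lies in $\mathcal E_s=6s^{-\alpha}\,\overline{\operatorname{conv}}\,\mathcal D_s$. The convex hull theorem, with $a=Cs^{m/V}$, gives

$$\log\mathcal N(\epsilon,\mathcal E_s)\le C(s^{m/V-\alpha}/\epsilon)^{2V/(V+2)}\quad\text{for all }\epsilon>0.\tag{24}$$

The series (21) converges uniformly over our class, and nets for its terms may be added. It is therefore enough to find numbers $\epsilon_s$ with

$$\sum_s\epsilon_s\le C\epsilon,\qquad\sum_s\log\mathcal N(\epsilon_s,\mathcal E_s)\le C\epsilon^{-p}.$$

By (8) there are two cases.

(i) $\alpha(2m-2)>m$. Then $V=2m-2=\gamma$ is admissible and $2V/(V+2)=p$. Take $\epsilon_s=\epsilon s^{-d}$ with $0<d<\alpha-m/V$. By (24), both sums are bounded by convergent geometric series of the required size.

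(ii) $\alpha(2m-2)<m$. Then $p=2m/(m+2\alpha)$, and (8) implies $\alpha<1$. Hence there are admissible numbers $V_1<m/\alpha<V_2$. Define $\sigma$ by $\sigma^{\alpha+m/2}=1/\epsilon$, and put

$$\epsilon_s=\epsilon\min(s/\sigma,\ \sigma/s)^d,\qquad0<d<\min\{m/V_1-\alpha,\ \alpha-m/V_2\}.$$

Clearly $\sum\epsilon_s\le C\epsilon$. For either value of $V$, (24) becomes

$$\log\mathcal N(\epsilon_s,\mathcal E_s)\le C\sigma^m\big\{(s/\sigma)^{m/V-\alpha}\,\epsilon/\epsilon_s\big\}^{2V/(V+2)}.$$

Use $V_1$ for $s\le\sigma$ and $V_2$ for $s>\sigma$. The bounds decrease geometrically on both sides of $\sigma$, so their sum is at most $C\sigma^m=C\epsilon^{-p}$. ∎

The function classes below are separable in the uniform norm, so the suprema over them are measurable.

LEMMA 4. *Assume (8). Let $n\ge2$, $\log n\le N=nr^m\le n^2$ and $\tau=N^{-1}\log n$. Let $\zeta:R^m\to[0,1]$ vanish outside the unit ball and have Lipschitz constant at most $6$. Let $Z$ be the supremum of $|\int\zeta F\,d(Q_x-\bar Q_x)|$ over all $x$ and all real $F$ with $\|F\|_\alpha\le A$ and $|\zeta F|\le1$. Then*

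$$EZ\le C\big\{(A^p/N)^{1/(p+2)}+A\tau+\tau^{1/2}\big\}.\tag{25}$$

PROOF. Let $w(x,F)\in R^n$ have coordinates $(\zeta F)((x-X_j)/r)$. Let $\mathcal W$ be the set of these vectors for the $x$ and $F$ of the statement. By symmetrization with independent random signs $\xi_j$,

$$EZ\le2E\sup_{w\in\mathcal W}N^{-1}\Big|\sum_j\xi_jw_j\Big|.$$

The complement of $\Omega_n$ contributes at most $2/(nN)\le C\tau^{1/2}$. Fix a sample in $\Omega_n$. Each vector in $\mathcal W$ then has at most $2C_0N$ nonzero coordinates, all in $[-1,1]$.

We cover $\mathcal W$ in the norm $N^{-1}\sum|w_j|$. The vector $w(x,F)$ is zero unless $x$ is within $r$ of an observation. The set of such $x$ has an $r\tau^{1+2/\alpha}$-net with at most $n^C$ points. If $x^*$ is the net point nearest to $x$, then (22) shows that $w(x,F)$ is within $CA\tau$ of $w(x,F^\flat)$, and that the latter is within $CA\tau$ of $w(x^*,F^\flat)$.

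Apply Lemma 3 to each measure $Q_{x^*}$, whose mass is bounded. It follows that $\mathcal W$ is covered by at most $e^H$ balls of radius $C(\epsilon+A\tau)$, where

$$H=C\{(A/\epsilon)^p+\log n\}.$$

After doubling the radius we may take the centers in $\mathcal W$. They then have Euclidean length at most $CN^{1/2}$. The maximal inequality for finitely many sums of random signs gives

$$EZ\le C\{\epsilon+A\tau+(H/N)^{1/2}\}.$$

The choice $\epsilon=(A^p/N)^{1/(p+2)}$ yields (25). ∎

Let $\mathcal K_\alpha(M)$ be the set of $K\in\mathcal K_\alpha$ with $\|K\|_\alpha\le M$ and $\sup|u|^mK(u)\le M$. These sets increase to $\mathcal K_\alpha$.

THEOREM 3. *Assume (8), as is the case when $\alpha=1$ and $m\ge3$.*

(a) *Property* (S) *holds if and only if $\liminf nh_n^\gamma>0$.*

(b) *Suppose that $f$ has a unique mode $\theta$ and that (6) holds. The same condition is necessary and sufficient in order that, with probability one, $\theta_n(K)\to\theta$ for every $K\in\mathcal K_\alpha$.*

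(c) *The convergence*

$$\sup_{K\in\mathcal K_\alpha(M)}\ \sup_x|f_n(x;K)-\bar f_n(x;K)|\to0$$

*holds with probability one for every $M$ if and only if $nh_n^\gamma\to\infty$.*

PROOF. Suppose that $\liminf nh^\gamma>0$. Since $\gamma>m$, the quantity $L$ grows at least as fast as a positive power of $n$. Fix $M$ and $\delta>0$. For large $n$, let $J\ge0$ be the largest integer with $2^Jh\le\delta$. Then $J=O(\log n)$. Put $K^\delta(u)=K(u)\chi(2^{-J}u)$ and

$$W_n=\sup_{K\in\mathcal K_\alpha(M)}\ \sup_x|f_n(x;K^\delta)-\bar f_n(x;K^\delta)|.$$

Write $\chi(2^{-J}u)=\sum_{l=0}^J\zeta_l(2^{-l}u)$, where $\zeta_0=\chi$ and $\zeta_l(v)=\chi(v)-\chi(2v)$ for $l\ge1$. For the term with index $l$, take

$$R=2^l,\qquad r=Rh,\qquad F(v)=(4^mM)^{-1}R^mK(Rv),\qquad A=R^m.$$

This term contributes $4^mM\int\zeta_lF\,d(Q_x-\bar Q_x)$ to $f_n-\bar f_n$. By dilation invariance $\|F\|_\alpha\le A$. Also $|\zeta_lF|\le1$: for $l=0$ because $K\le M$, and for $l\ge1$ because $\zeta_l$ vanishes on $|v|\le\frac14$. Thus Lemma 4 applies for large $n$, with

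$$N=LR^m,\qquad\frac{A^p}N=\frac{r^{\gamma-m}}{nh^\gamma},\qquad\tau\le A\tau=\frac{\log n}L.$$

The radii $r$ form a geometric progression bounded by $\delta$. Summing (25), we obtain

$$EW_n\le CM\Big(\frac{\delta^{\gamma-m}}{nh^\gamma}\Big)^{1/(p+2)}+CM(J+1)\Big(\frac{\log n}L\Big)^{1/2},$$

and the last term tends to zero.

We now use Talagrand's inequality [10] in the following form. If $\Gamma=\sup_g|\sum_{j\le n}\{g(X_j)-Eg(X_j)\}|$, where $|g|\le M$ and $Eg^2(X_1)\le v$ throughout a separable class, then with probability at least $1-n^{-2}$,

$$\Gamma\le C\{E\Gamma+(nv\log n)^{1/2}+M\log n\}.$$

Take $\Gamma=LW_n$ and $v=MBh^m$. With probability one, for all integers $M$ and all rational $\delta>0$,

$$\limsup_nW_n\le CM\limsup_n\Big(\frac{\delta^{\gamma-m}}{nh^\gamma}\Big)^{1/(p+2)}.\tag{26}$$

The remainder $K-K^\delta$ vanishes for $|u|\le\delta/(4h)$. Hence both $f_n(x;K-K^\delta)$ and $\bar f_n(x;K-K^\delta)$ lie between $0$ and

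$$(4/\delta)^m\sup_{|u|\ge\delta/(4h)}|u|^mK(u).\tag{27}$$

For each $K\in\mathcal K_\alpha$ and each $\delta$, the bound (27) tends to zero by (2). Letting $\delta\to0$ in (26) proves (S). Since $f$ is continuous and vanishes at infinity, (5) implies $\theta_n(K)\to\theta$ when the mode is unique. This proves sufficiency in (a) and (b). Necessity is Theorem 1.

If $nh^\gamma\to\infty$, the right side of (26) is zero for every $\delta$, while (27) is at most $(4/\delta)^mM$ throughout $\mathcal K_\alpha(M)$. Letting $\delta\to\infty$ proves sufficiency in (c).

Finally, suppose that $nh^\gamma$ is bounded along a subsequence. Choose a point $z$ and a function $\Psi$ as in Lemma 1 with $E\Psi(z-X_1)>B+2$. Apply that lemma with $\eta=1$ to the points $z-X_j$, $j\le n$. With $H_0$ as in Section 2, put

$$K=\Big(1-\int G\Big)H_0+h^mG(h\,\cdot).$$

Along the subsequence, $K$ and $H_0$ lie in $\mathcal K_\alpha(M)$ for a fixed nonrandom $M$. Writing $\Delta(K)=f_n(z;K)-\bar f_n(z;K)$, we have with probability one, for all large $n$,

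$$\Delta(K)-\Big(1-\int G\Big)\Delta(H_0)\ge n^{-1}\sum_{j\le n}\Psi(z-X_j)-B>2.$$

One of $|\Delta(K)|$ and $|\Delta(H_0)|$ therefore exceeds $1$, which proves necessity in (c). ∎

REMARKS. (1) For $m=1$ and $\alpha>\frac12$, condition (6) implies (S). The argument of case (i) in Lemma 3 applies with any $V\in(1/\alpha,2)$, and gives that lemma with $p=2V/(V+2)<1$. For $|v|\ge\frac14$, (18) gives $|F-F^\flat|\le CA\tau^2$. With a net of mesh $r\tau^{1+4/\alpha}$, the term $A\tau$ in (25) may thus be replaced by $A\tau^2$ when $l\ge1$. Summing over $l$ gives $EW_n=O(L^{-1/3}+(L^{-1}\log n)^{1/2})$. Talagrand's inequality and (27) finish the proof as before.

(2) The cases still excluded are $m=1$, $\alpha=\frac12$ and $m\ge2$, $\alpha=m/(2m-2)$. Theorem 1 applies to them. Since $\mathcal K_\alpha\subset\mathcal K_\beta$ for $\beta<\alpha$, Theorem 3 gives (S) whenever $\liminf nh_n^{\gamma+\epsilon}>0$ for some $\epsilon>0$. So in these cases too, for $h_n=n^{-q}$, property (S) holds when $0<q<1/\gamma$ and fails when $q>1/\gamma$. We have not determined the exact boundary.

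(3) Let $\alpha=1$ and $h_n=n^{-1/(m+4)}$. Then $nh_n^{2m}\to\infty$ only for $m\le3$. By Theorem 3 and the preceding remarks, (S) holds for $m\le6$, the case $m=6$ lying exactly on the boundary. For $m\ge7$ each fixed kernel in $\mathcal K_1$ remains strongly consistent by Theorem 2. Nevertheless, almost every sample sequence has a kernel in $\mathcal K_1$ whose sample modes cluster at every point of the support.
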